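# Bottleneck Steiner Forests, and Bottleneck Steiner Trees with Fewer Steiner Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-bottleneck Steiner tree problem, the terminals of a finite metric space must be connected, using at most $k$ of its other points, so that the longest edge is as short as possible. Abu-Affash, Carmi and Katz gave a 2-approximation algorithm and proved that no smaller factor is possible unless $P=NP$. We strengthen their algorithmic theorem in two ways, keeping the optimal factor. First, we come within a factor 2 of the best tree with $k$ Steiner vertices while using only $(\alpha-1/2)k$ of them, where $\alpha$ is any polynomial-time approximation ratio for the Steiner tree problem. The recent ratio 1.288 gives $0.788k$. Second, with $k$ Steiner vertices, we obtain the factor 2 for Steiner forests and for every requirement given by a 0–1 proper function. We also obtain the factor 3 for trees with outliers, and for networks with arbitrary pairwise tolerance to failures of Steiner vertices.

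## 1 Introduction

Let $G=(V,E)$ be a complete graph whose edge lengths $d$ satisfy the triangle inequality, and let $R\subseteq V$. The vertices in $R$ are *terminals*, and the others are *Steiner* vertices. A *Steiner tree* is a tree of $G$ that contains $R$. The *Steiner tree* (ST) problem asks for one of least total length. It is NP-hard to approximate within any factor below $96/95$ [7]. Byrka et al. [5] achieved the ratio $\ln 4+\varepsilon$, and a recent preprint of Li et al. [15] gives a deterministic 1.288-approximation algorithm.

The *bottleneck* of a graph is the length of its longest edge. A Steiner tree of least bottleneck can be found in polynomial time [16]. In the *$k$-bottleneck Steiner tree* ($k$-BST) problem, the tree may contain at most $k$ Steiner vertices. Abu-Affash, Carmi and Katz [1] gave a 2-approximation algorithm for this problem, and showed that the factor $2-\varepsilon$ is NP-hard. Theirs is the work closest to ours.

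In the geometric version, Steiner points may be placed anywhere in the plane. Wang and Du [17] proved a lower bound of $\sqrt2$ and an upper bound of 2 for it. Later work obtained the ratios 1.866 [18] and $\sqrt3+\varepsilon$ [9], and fixed-parameter tractability [3]. Brazil et al. [4] proved hardness for a 2-connected variant. Cohen and Nutov [8] studied trees and forests under the opposite objective, where the bottleneck is fixed and the number of Steiner points is minimized. We consider only the model of [1], in which the Steiner vertices are given.

Since the factor 2 cannot be lowered, we improve the theorem of [1] in its use of Steiner vertices and in its scope. Let $b^*$ be the optimal bottleneck with $k$ Steiner vertices. A *$(\lambda,\beta)$-approximation* is a polynomial-time algorithm that returns a solution with bottleneck at most $\lambda b^*$ and at most $\beta k$ Steiner vertices. Thus [1] gives a $(2,1)$-approximation for trees. We prove the following.

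- **Fewer Steiner vertices (Theorem 5).** An $\alpha$-approximation for ST yields a $(2,\alpha-1/2)$-approximation for $k$-BST. This gives $\beta=0.887$ with [5] and $\beta=0.788$ with [15]. Conversely, a $(2,\beta)$-approximation yields the ratio $2\beta+\varepsilon$ for ST (Theorem 1). Both results extend to all integers $\lambda\ge2$, and they match asymptotically as $\lambda$ grows.
- **Forests (Theorem 9).** There is a $(2,1)$-approximation for every requirement given by a 0–1 proper function. This contains the theorem of [1] as a special case, and the factor is optimal.
- **Fault tolerance and outliers (Theorem 11).** There are $(3,1)$-approximations for networks that must survive failures of Steiner vertices, and for trees that need only contain a given number of terminals.

We are not aware of earlier approximation algorithms with $\beta<1$ at the factor 2, or for these generalizations in this model.

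From [1] we take the threshold method, which goes back to Hochbaum and Shmoys [14], and the idea of skipping every second Steiner vertex of a path. For forests we use the primal-dual algorithm of Agrawal, Klein and Ravi [2] and of Goemans and Williamson [13]. Its usual analysis is too weak here, because the value of the linear program can exceed $k$. The new ingredient is that an *integral* laminar dual solution is bounded by $k$ (Lemma 7).

## 2 Hardness Result

We begin by showing how few Steiner vertices one can hope to use.

**Theorem 1** *Let $\lambda\ge1$ be an integer. A $(\lambda,\beta)$-approximation for $k$-BST yields a polynomial-time $(\lambda\beta+\varepsilon)$-approximation for ST, for every fixed $\varepsilon>0$. In particular, $\lambda\beta\ge96/95$ unless $P=NP$.*

**Proof.** Take an ST instance with $N$ vertices and optimum $\mathrm{OPT}>0$, and fix a small $\eta>0$. The length $M$ of a minimum spanning tree of the terminals satisfies $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$. Delete the edges longer than $M$, and keep the component that contains the terminals. Scale the lengths so that $M=2N/\eta$, which gives $N\le\eta\,\mathrm{OPT}$. Now round all lengths up to integers. The new optimum $L$ is at most $\mathrm{OPT}+N\le(1+\eta)\mathrm{OPT}$.

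Subdivide every edge into edges of length 1, declare the new vertices to be Steiner vertices, and take the shortest-path metric. This is a $k$-BST instance of polynomial size, and for $k=L$ it has $b^*\le1$.

Run the assumed algorithm for every $k\le 2N/\eta+N$. For $k=L$, it returns a tree with fewer than $\beta L+N$ edges, each of length at most $\lambda$. Replace these edges by shortest paths, take a spanning tree of the union, and repeatedly delete Steiner leaves. The result corresponds to a Steiner tree of the original instance, of length at most
$$\lambda(\beta L+N)\le\big(\lambda\beta(1+\eta)+\lambda\eta\big)\mathrm{OPT}.$$
We return the shortest tree obtained over all $k$. The last assertion follows from [7]. □

## 3 2-Approximation Algorithm with Fewer Steiner Vertices

Let $n=|V|$, and assume that $k\le n$. For $b\ge0$, let $G_b$ be the graph on $V$ formed by the edges of length at most $b$. Each of our algorithms is built on a test that, given $b$, either

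(i) returns a solution with at most $\beta k$ Steiner vertices and bottleneck at most $\lambda b$, or

(ii) rejects, which it may do only if $G_b$ contains no solution with at most $k$ Steiner vertices.

We apply the test to $b=0$ and to the edge lengths, in increasing order. The first value that is not rejected is at most $b^*$, so a polynomial-time test gives a $(\lambda,\beta)$-approximation.

The following lemma is used in all the tests.

**Lemma 2** *Let $T$ be a tree in $G_b$ with at least one terminal and with $s$ Steiner vertices, and let $\lambda\ge1$ be an integer. We can select at most $\lfloor s/\lambda\rfloor$ Steiner vertices of $T$ that, together with the terminals of $T$, induce a connected subgraph of $G_{\lambda b}$.*

**Proof.** Root $T$ at a terminal. Split its Steiner vertices into $\lambda$ classes according to their depth modulo $\lambda$, and select a smallest class. Walk upwards from any vertex other than the root. Within $\lambda$ steps we meet either a terminal or $\lambda$ consecutive Steiner vertices, one of which is selected. Hence every non-root vertex has a proper ancestor at distance at most $\lambda b$ that is selected or is a terminal. □

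Fix an integer $\lambda\ge2$ and an $\alpha$-approximation algorithm for ST. Put
$$h=\lfloor\lambda/2\rfloor,\qquad \beta=\frac1\lambda\Big(\alpha+\frac{\alpha-1}{h}\Big).$$
Call two terminals *close* if $G_b$ has a path of at most $\lambda$ edges between them. A *cluster* is a class of the transitive closure of this relation. Each cluster is connected in $G_{\lambda b}$ without any Steiner vertex. Let $t$ be the number of clusters.

**Lemma 3** *If $t\ge2$ and $G_b$ contains a Steiner tree with at most $k$ Steiner vertices, then $t\le k/h$.*

**Proof.** Measure distances in $G_b$ by the number of edges, and fix a cluster $A$. The tree contains a path from $A$ to another cluster. Along this path, the distance from $A$ grows from 0 to more than $\lambda$, so it takes each of the values $1,\dots,h$. The $h$ vertices found in this way are not terminals, since a terminal within distance $\lambda$ of $A$ belongs to $A$. Since $2h\le\lambda$, none of them is within distance $h$ of another cluster. Thus the tree has at least $th$ Steiner vertices. □

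**Algorithm 1** *Tree-Test*$(G,R,k,b)$

1. Compute the clusters. If $t=1$, return a spanning tree of $G_{\lambda b}[R]$.
2. Form $H$ from $G_b$ by contracting each cluster to one terminal, and give all edges length 1. Reject if the terminals of $H$ are not connected.
3. Compute an $\alpha$-approximate Steiner tree $T$ of $H$.
4. Split $T$ at its terminals. View each piece as a tree of $G_b$, and apply Lemma 2 to it. Let $X$ be the set of selected vertices.
5. If $|X|>\beta k$, reject. Otherwise, return a spanning tree of $G_{\lambda b}[R\cup X]$.

**Lemma 4** *Algorithm 1 satisfies (i) and (ii).*

**Proof.** The terminals of a piece in line 4 are leaves of the piece and represent distinct clusters. Restoring the original endpoints of its edges therefore gives a tree of $G_b$. By Lemma 2, the clusters met by a piece are connected to each other in $G_{\lambda b}[R\cup X]$. Since $T$ is connected, so is this graph. This proves (i).

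Suppose that $t\ge2$ and that $G_b$ contains a Steiner tree with at most $k$ Steiner vertices. Its image in $H$ is connected and has at most $k+t$ vertices. So $H$ has a Steiner tree of length at most $k+t-1$. If $T$ has $s$ Steiner vertices, then $s+t-1\le\alpha(k+t-1)$. By Lemma 3,
$$s\le\alpha k+(\alpha-1)(t-1)\le\Big(\alpha+\frac{\alpha-1}{h}\Big)k.$$
Each Steiner vertex of $T$ lies in exactly one piece, so $|X|\le s/\lambda\le\beta k$. This proves (ii). □

We have proved our first main result.

**Theorem 5** *Suppose that ST has a polynomial-time $\alpha$-approximation algorithm. Then, for every integer $\lambda\ge2$, $k$-BST has a $(\lambda,\beta)$-approximation with*
$$\lambda\beta=\alpha+\frac{\alpha-1}{\lfloor\lambda/2\rfloor}.$$
*In particular, it has a $(2,\alpha-1/2)$-approximation. With the algorithm of [15], we obtain bottleneck at most $2b^*$ using at most $0.788k$ Steiner vertices.*

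Let $\alpha^*$ be the infimum of the polynomial-time ratios for ST. By Theorems 1 and 5, the infimum of the achievable values of $\lambda\beta$ lies between $\alpha^*$ and $\alpha^*+(\alpha^*-1)/\lfloor\lambda/2\rfloor$. We do not close this gap for $\lambda=2$.

## 4 2-Approximation Algorithm for Forests

Following [13], a function $f:2^R\to\{0,1\}$ is *proper* if

- $f(R)=0$,
- $f(S)=f(R\setminus S)$ for all $S$, and
- $f(A\cup B)\le\max\{f(A),f(B)\}$ for all disjoint $A$ and $B$.

We assume that $f$ can be evaluated in polynomial time. A set $S$ is *active* if $f(S)=1$. An *$f$-forest* is a forest of $G$ that contains $R$, in which the terminal set of every tree is inactive. We seek an $f$-forest with at most $k$ Steiner vertices and least bottleneck.

If all nonempty proper subsets of $R$ are active, this is $k$-BST. If the active sets are those that separate one of several given pairs, it is the bottleneck Steiner forest problem. Other choices require every tree to contain equally many sources and sinks, or an even number of terminals.

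**Observation 1** *If $A\subseteq B$ and both sets are inactive, then $B\setminus A$ is inactive.*

Indeed, the complement of $B\setminus A$ is the disjoint union of the inactive sets $A$ and $R\setminus B$.

Fix $b$. For a terminal $p$ and a vertex $v$, let $\delta(p,v)$ be the least number of Steiner vertices on a path from $p$ to $v$ in $G_b$. Here $v$ is counted if it is a Steiner vertex, and $\delta(p,v)=\infty$ if there is no path. For terminals $p,q$, put
$$\ell(p,q)=2\lfloor\delta(p,q)/2\rfloor.$$
By Lemma 2, $p$ and $q$ can be connected in $G_{2b}$ using at most $\ell(p,q)/2$ Steiner vertices.

The test runs the algorithm of [13] on the terminals, with the even lengths $\ell$, in steps of size 1. It maintains a forest $F$ on $R$, a radius $\rho(p)$ for each terminal, and a list $\mathcal L$ of sets, in which repetitions are allowed. The vertex sets of the trees of $F$ are called *classes*.

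**Algorithm 2** *Forest-Test*$(G,R,f,k,b)$

1. Start with no edges in $F$, with $\mathcal L$ empty, and with $\rho\equiv0$.
2. While there are $p,q$ in distinct classes, at least one of them active, with $\rho(p)+\rho(q)=\ell(p,q)$, add the edge $(p,q)$ to $F$.
3. If no class is active, go to line 6.
4. For each active class $S$, append $S$ to $\mathcal L$ and increase $\rho(p)$ by 1 for all $p\in S$.
5. If $|\mathcal L|>k$, reject. Otherwise, go to line 2.
6. Set $F'=F$. While some edge of $F'$ splits its tree into two inactive sets, delete that edge.
7. For each $(p,q)\in F'$, select at most $\ell(p,q)/2$ Steiner vertices by Lemma 2. Let $X$ be the set of selected vertices, and return a maximal spanning forest of $G_{2b}[R\cup X]$.

Line 4 is executed at most $k+1$ times, so the running time is polynomial. Let $\sigma(p,q)$ be the number of entries of $\mathcal L$ that contain exactly one of $p$ and $q$. We first check that steps of size 1 never overshoot. The parity argument is of the kind used for the dual variables in weighted matching [10].

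**Lemma 6** *At all times, $\sigma(p,q)\le\ell(p,q)$ for all distinct terminals $p,q$. Equality holds if $(p,q)\in F$.*

**Proof.** We claim that the radii within a class have the same parity, and that after $j$ executions of line 4 the radii in every active class are congruent to $j$ modulo 2. This holds initially and is preserved by line 4. When line 2 adds $(p,q)$, we have $\rho(p)\equiv\rho(q)\pmod 2$, because $\ell(p,q)$ is even. One of the two classes is active, so all radii in the merged class are congruent to $j$. The claim follows.

While $p$ and $q$ are in distinct classes, $\sigma(p,q)=\rho(p)+\rho(q)$. Once they are in the same class, $\sigma(p,q)$ no longer changes. This gives equality for the edges of $F$.

It remains to consider an execution of line 4 in which $p$ and $q$ are in distinct classes, at least one of them active, and $\ell(p,q)$ is finite. By induction, and because line 2 has ended, $\ell(p,q)-\sigma(p,q)$ is a positive integer just before this execution. If both classes are active, it is even by the claim. In either case, it is at least the amount by which $\sigma(p,q)$ increases. □

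The next lemma is the core of the analysis. It assigns to each entry of $\mathcal L$ its own vertex cut of $G_b$.

**Lemma 7** *If $G_b$ contains an $f$-forest with at most $k$ Steiner vertices, then $|\mathcal L|\le k$ at all times.*

**Proof.** Write $\mathcal L=(S_1,\dots,S_m)$, in order of insertion. For $i<j$, either $S_i\subseteq S_j$ or the two sets are disjoint. For $p\in S_i$, let $a_i(p)$ be the number of indices $g\le i$ with $p\in S_g$. Then $a_i(p)\ge1$, and all the sets counted by $a_i(p)$ are contained in $S_i$. Define
$$\varphi_i(v)=\min_{p\in S_i}\big(\delta(p,v)-a_i(p)\big),\qquad L_i=\{v\in V\setminus R:\ \varphi_i(v)=0\}.$$

We first show that every path of $G_b$ from $S_i$ to a terminal $q\notin S_i$ meets $L_i$. At its first vertex, $\varphi_i\le-1$. For every $p\in S_i$, Lemma 6 gives
$$a_i(p)\le\sigma(p,q)\le\ell(p,q)\le\delta(p,q),$$
and hence $\varphi_i(q)\ge0$. Along the path, $\varphi_i$ increases by at most 1 when we enter a Steiner vertex, and does not increase when we enter a terminal. So the first vertex at which $\varphi_i\ge0$ belongs to $L_i$.

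Next we show that $L_i\cap L_j=\emptyset$ for $i<j$. If $S_i\subseteq S_j$, then $a_j(p)\ge a_i(p)+1$ for all $p\in S_i$. Thus $\varphi_j\le-1$ on $L_i$, as required.

Suppose instead that $S_i$ and $S_j$ are disjoint, and that $v\in L_i\cap L_j$. Choose $p\in S_i$ and $q\in S_j$ with $\delta(p,v)=a_i(p)$ and $\delta(q,v)=a_j(q)$. The entries counted by $a_i(p)$ and those counted by $a_j(q)$ are distinct, and each contains exactly one of $p,q$. Joining the two paths at $v$, which is counted in both, we obtain
$$\sigma(p,q)\ge a_i(p)+a_j(q)=\delta(p,v)+\delta(q,v)\ge\delta(p,q)+1.$$
This contradicts Lemma 6.

Finally, consider an $f$-forest in $G_b$. Since $S_i$ is active, it is not a union of terminal sets of trees of this forest. The forest therefore contains a path from $S_i$ to $R\setminus S_i$, and so a vertex of $L_i$. As the sets $L_i$ are disjoint, it has at least $m$ Steiner vertices. □

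The remaining step is the degree argument of [13], which we include for completeness.

**Lemma 8** *If Algorithm 2 does not reject, it returns an $f$-forest with at most $k$ Steiner vertices and bottleneck at most $2b$.*

**Proof.** All classes are inactive when line 6 is reached, and line 6 keeps every tree inactive. The terminal set of each returned tree is a union of vertex sets of trees of $F'$, so it is inactive too. It remains to bound $|X|$.

For $S\subseteq R$, let $\deg(S)$ be the number of edges of $F'$ with exactly one endpoint in $S$. Fix one execution of line 4. The classes at that moment span subtrees of the final forest $F$. Hence the edges of $F'$ between distinct classes form a forest on the classes.

No inactive class $A$ is a leaf of this forest. To see this, suppose that $e$ is the only edge of $F'$ leaving $A$. Let $B$ be the vertex set of the tree of $F'-e$ that contains the endpoint of $e$ in $A$. Then $B\subseteq A$, and $A\setminus B$ is a union of vertex sets of trees of $F'$, so it is inactive. By Observation 1, $B$ is inactive, and then so is the other side of $e$. Thus line 6 would have deleted $e$, a contradiction.

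The non-isolated vertices of a forest have average degree at most 2, and the non-isolated inactive classes have degree at least 2. So the active classes have average degree at most 2. Summing over all executions of line 4 and using Lemma 6, we get
$$2|X|\le\sum_{(p,q)\in F'}\ell(p,q)=\sum_{(p,q)\in F'}\sigma(p,q)=\sum_{S\in\mathcal L}\deg(S)\le2|\mathcal L|\le2k.\qquad\square$$

Lemma 8 gives (i) and Lemma 7 gives (ii), with $\lambda=2$ and $\beta=1$. This proves our second main result, whose optimality follows from the hardness of $k$-BST [1].

**Theorem 9** *There is a polynomial-time algorithm that, for every 0–1 proper function $f$ that can be evaluated in polynomial time, finds an $f$-forest with at most $k$ Steiner vertices whose bottleneck is at most twice the optimum. The factor 2 is best possible for this class of problems unless $P=NP$.*

The integrality of the steps is essential in Lemma 7. Let $G_b$ consist of a Steiner vertex $c$ and paths $c,u_j,v_j$ of Steiner vertices, for $j=1,\dots,m$. Attach a terminal $p_j$ to $u_j$ and a terminal $q_j$ to $v_j$. This is a Steiner tree with $k=2m+1$. For $i\ne j$ we have
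$$\ell(p_j,q_j)=\ell(p_i,p_j)=2,\qquad \ell(p_i,q_j)=\ell(q_i,q_j)=4.$$
Give the weight $3/2$ to each $\{q_j\}$, and the weight $1/2$ to each $\{p_j\}$ and each $\{p_j,q_j\}$. Every pair of terminals is separated by sets of total weight at most $\ell$. Yet the weights sum to $5m/2$, which exceeds $k$ for $m\ge3$. Thus Theorem 9 does not follow from the usual comparison with the cut relaxation for the lengths $\ell$.

## 5 3-Approximation Algorithms for Fault Tolerance and Outliers

We consider two further generalizations of $k$-BST.

In the *fault-tolerant* version, each pair of terminals has an integer requirement $r(p,q)\ge0$. We seek a subgraph of $G$ of least bottleneck that contains $R$ and at most $k$ Steiner vertices. In it, $p$ and $q$ must remain connected after the deletion of any set of fewer than $r(p,q)$ Steiner vertices. Terminals and edges do not fail. We assume that the instance is feasible and, without loss of generality, that $r(p,q)\le n$.

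In the version *with outliers*, we are given an integer $z\ge1$. We seek a tree of least bottleneck with at least $z$ terminals and at most $k$ Steiner vertices.

Call an edge *inner* if both of its endpoints are Steiner vertices. In both tests, the inner edges of $G_b$ cost 1 and all its other edges cost 0.

**Lemma 10** *Let $T_1,\dots,T_m$ be vertex-disjoint trees of inner edges of $G_b$, possibly single vertices, with at most $2k$ edges in total. We can select sets $X_i\subseteq V(T_i)$ with $\sum_i|X_i|\le k$, such that $X_i$ and the terminals adjacent to $T_i$ in $G_b$ induce a connected subgraph of $G_{3b}$.*

**Proof.** If no terminal is adjacent to $T_i$, take $X_i=\emptyset$. Otherwise, attach each adjacent terminal to $T_i$ by one edge, and apply Lemma 2 with $\lambda=3$. If $T_i$ has $e_i$ edges, then $|X_i|\le\lfloor(e_i+1)/3\rfloor\le e_i/2$. □

Paths are *element-disjoint* if they share no edge and no Steiner vertex. We use three known results, all for nonnegative edge costs.

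(a) A cheapest subgraph with $r(p,q)$ element-disjoint paths between every two terminals $p,q$ can be approximated within a factor 2 in polynomial time [11].

(b) For every inner edge, either deleting it or contracting it preserves, for all pairs of terminals at once, the maximum number of element-disjoint paths [6].

(c) A cheapest tree with at least a given number of vertices can be approximated within a factor 2 in polynomial time [12].

**Theorem 11** *The fault-tolerant version and the version with outliers both have $(3,1)$-approximations.*

**Proof.** We start with the fault-tolerant version. Form $H$ from $G_b$ by replacing each edge between two terminals with $n$ parallel copies. Say that a graph is *good* if it has $r(p,q)$ element-disjoint paths between every two terminals $p,q$.

Given a good subgraph of $H$, apply (b) until no inner edge remains. Each step can be decided by maximum flow computations. This yields vertex-disjoint trees $T_1,\dots,T_m$ of inner edges, such that contracting them and deleting all other inner edges leaves a good graph. We call this graph *reduced*.

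Suppose that $G_b$ contains a solution whose set $X^*$ of Steiner vertices has size at most $k$. Then $H[R\cup X^*]$ is good, by Menger's theorem. Indeed, a cut of fewer than $n$ edges and Steiner vertices cannot contain all the copies of an edge between terminals, and any other edge in the cut can be replaced by one of its Steiner endpoints. Reduce this graph. Its trees $T_i$, together with its edges of cost 0, form a good subgraph of cost at most $k$.

We may therefore run (a) on $H$, and reject if $H$ is not good or if the subgraph found costs more than $2k$. Otherwise, we reduce that subgraph, apply Lemma 10 to its trees, and return $G_{3b}[R\cup\bigcup_iX_i]$.

To check the output, let $Z$ be a set of fewer than $r(p,q)$ Steiner vertices. It meets fewer than $r(p,q)$ of the trees, so the reduced graph has a path from $p$ to $q$ that avoids all the trees met by $Z$. This path consists of edges between terminals and of passages from one terminal to another through a contracted tree $T_i$. By Lemma 10, each passage can be replaced by a path in $G_{3b}$ whose Steiner vertices lie in $X_i$. Hence $p$ and $q$ remain connected when $Z$ is deleted.

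For the version with outliers, attach $n$ new leaves to each terminal of $G_b$ by edges of cost 0, and apply (c) with the target $z(n+1)$. A solution in $G_b$, extended by these leaves, reaches the target at cost at most $k$. We may therefore reject if no tree reaches the target, or if the tree found costs more than $2k$.

Otherwise, the tree found contains at least $z$ terminals, since a tree with fewer terminals has at most $(z-1)(n+1)+n$ vertices. Discard the added leaves, and apply Lemma 10 to the components of the tree that remain when its terminals are removed. The terminals of the tree then lie in one component of $G_{3b}[R\cup\bigcup_iX_i]$, and we return a spanning tree of that component. □

Both problems contain $k$-BST, so neither admits a factor below 2 with $k$ Steiner vertices unless $P=NP$. We do not know whether the factor 2 can be attained for them.
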